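\documentclass[11pt]{article}
\usepackage[a4paper, margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\vt}{\vartheta}
\newcommand{\vtn}{\hat{\vartheta}_n}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of consistency and asymptotic normality of the MLE
in distributional regression under random censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a parametric regression model with a randomly right-censored response, the
maximum likelihood estimator (MLE) is strongly consistent and asymptotically
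normal under conditions given by Kremling and Dikta. We derive both theorems
from the inequality $\log r\le r-1$ and a one-sided law of large numbers with a
proof of a few lines. Used conditionally on the covariates and the censoring
time, the inequality centers the score and determines its covariance matrix,
without any differentiation under the integral sign. As a result, one hypothesis
of the normality theorem can be dropped.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $Y\ge0$ be a lifetime, $X\in\R^p$ a covariate vector with law $H$, and
$C\in[0,\infty]$ a censoring time. Given $X=x$, the variables $Y$ and $C$ are
independent, $C$ has distribution function $G(\cdot\mid x)$, and $Y$ has density
$f(\cdot\mid\vt_0,x)$ with respect to a $\sigma$-finite measure $\nu$. This
density belongs to a family $f(\cdot\mid\vt,x)$, $\vt\in\Theta\subseteq\R^q$,
with distribution functions $F(\cdot\mid\vt,x)$. We write $\bar F=1-F$ and
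$\bar G=1-G$. The set $\{y: f(y\mid\vt,x)>0\}$ is assumed to be the same for all
$\vt$, and then so is $\{c:\bar F(c\mid\vt,x)>0\}$. The data are independent
copies $W_1,W_2,\dots$ of $W=(X,Z,\delta)$, where $Z=\min(Y,C)$ and
$\delta=I_{\{Y\le C\}}$. An MLE $\vtn$ is any maximizer over $\Theta$ of
\[
\ell_n(\vt)=\sum_{i=1}^n\Big[\delta_i\log f(Z_i\mid\vt,X_i)
+(1-\delta_i)\log\bar F(Z_i\mid\vt,X_i)\Big].
\]
We identify $W$ with $W_1$. \citet[Theorems 4 and 5]{KD} show that $\vtn$ is
strongly consistent and asymptotically normal. The purpose of this note is a
simpler proof of both results.

Earlier work offers three routes to theorems of this kind. The shortest one known
to us treats the $W_i$ as a sample from a dominated family and uses the arguments
of \citet{Wald} and \citet{Cramer}, as presented in
\citet[Chapters 16--18]{Ferguson}. Written out for censored data, it needs a
dominating measure for $W$, the Kullback--Leibler inequality, a uniform strong
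law obtained from a finite cover, and differentiation under the integral sign,
both to center the score and to compute its covariance. Kremling and Dikta, who
build on \citet{Perlman} and \citet{Stute}, follow this pattern, with a study of
an extended Kullback--Leibler information in place of the dominating measure. A
second route uses counting process martingales and regularity conditions on the
hazard rate \citep{Borgan,Hjort}. A third obtains the censored score from the
preservation of differentiability in quadratic mean under measurable maps; see
\citet{LCY} and \citet{Pollard}.

Our proof needs no dominating measure for $W$, no finite cover or uniform strong
law, and no differentiation under the integral sign. The main saving is in the
normality theorem. The inequality $\log r\le r-1$, which is needed for
consistency anyway, shows that the score has mean zero \emph{given $(X,C)$}.
Given $(X,C)$, only one censored outcome is possible, so this equation can be
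solved for the score of that outcome. The covariance formula follows in one
line, and the integrable bound on the gradient of $f$ assumed by Kremling and
Dikta is never used.

The underlying devices are classical. Taking suprema over small balls is Wald's
idea. Lemma~\ref{lem:lln} is the easy half of the epigraphical strong law
\citep{AW,Hess}, proved with a countable base as in \citet{Geyer}. Ferguson also
makes a single one-sided law serve both theorems. That the unconditional mean of
the score vanishes because $\vt_0$ maximizes the expected log likelihood is
familiar from misspecified models \citep{White,Hjort}. The final linearization
is Cram\'er's. What we add is the conditional use of the first-order condition
and the resulting arrangement of the proof.

None of these works is invoked in the proofs. Besides elementary integration
theory and the basic rules for convergence in probability and in law, we use the
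multivariate central limit theorem (CLT) and the strong law of large numbers
(SLLN). The latter is used in this form: if $\xi_i$ are i.i.d.\ with
$\E[\xi_1^+]<\infty$, their averages tend to $\E[\xi_1]\in[-\infty,\infty)$ with
probability one (wp1). The case $-\infty$ follows from the integrable case by
truncation.

Section~\ref{sec:consis} treats consistency and Section~\ref{sec:norm}
asymptotic normality. The proofs are collected in the appendix.

\section{Consistency}
\label{sec:consis}

Conditional independence enters through two formulas. The first is
$\E[\delta\mid X,Y]=\bar G(Y-\mid X)$. The second is that, whenever $\varphi(W)$
is non-negative or integrable,
\begin{equation}
\label{eq:cond}
\E[\varphi(W)\mid X,C]=\int_{[0,C]}\varphi(X,y,1)f(y\mid\vt_0,X)\,\nu(dy)
+\varphi(X,C,0)\,\bar F(C\mid\vt_0,X).
\end{equation}
By \eqref{eq:cond}, the observations with likelihood zero form a null set. This
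set does not depend on $\vt$, so wp1 $\ell_n$ is finite on all of $\Theta$, and
conventions for $\log0$ play no role. Ratios and derivatives are set to zero
where they are undefined.

Let $R(\vt)=\exp\{\ell_1(\vt)-\ell_1(\vt_0)\}$ be the likelihood ratio of one
observation. When it is inserted in \eqref{eq:cond}, the denominators cancel:
\begin{equation}
\label{eq:one}
\E[R(\vt)\mid X,C]=F(C\mid\vt,X)+\bar F(C\mid\vt,X)=1 .
\end{equation}

The following lemma controls sample means at a moving parameter value. We will
apply it to the log likelihood and to its second derivatives.

\begin{lemma}
\label{lem:lln}
Let $T\subseteq\R^q$, and let $g(\vt,W)$, $\vt\in T$, be real random variables
that are wp1 continuous in $\vt$. Suppose that each point of $T$ has a
neighborhood $V^*$ in $T$ with $\E[\sup_{\vt\in V^*}g(\vt,W)^+]<\infty$. Then, on
a single event of probability one,
\[
\limsup_{k\to\infty}\frac1{n_k}\sum_{i=1}^{n_k}g(\vt_k,W_i)\le\E[g(\vt^*,W)]
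\]
for all $\vt^*\in T$ and all sequences $n_k\to\infty$ and $\vt_k\to\vt^*$ in $T$.
\end{lemma}

For $\vt\in\Theta$, put
$A_\vt=\{(x,y): f(y\mid\vt,x)\ne f(y\mid\vt_0,x),\ G(y-\mid x)<1\}$.

\begin{theorem}
\label{thm:consis}
Let $\Theta$ be compact and $f(y\mid\vt,x)$ continuous in $\vt$. Assume that
\begin{itemize}
\item[(C1)] $\E[\ell_1(\vt_0)]$ is finite,
\item[(C2)] $\PP((X,Y)\in A_\vt)>0$ for every $\vt\ne\vt_0$,
\item[(C3)] each point of $\Theta$ has a neighborhood $V^*$ in $\Theta$ with
$\E[\sup_{\vt\in V^*}\ell_1(\vt)]<\infty$.
\end{itemize}
Then wp1 an MLE exists for every $n$, and $\vtn\to\vt_0$.
\end{theorem}

This is Theorem~4 of \citet{KD}, where $\E[\ell_1(\vt_0)]$ is written
$L_{G,H}(\vt_0,\vt_0)$.

\begin{remark}
Their extension to non-compact $\Theta$ follows as well. Suppose that
$\E[\sup_{\vt\in\Theta\setminus K}\log R(\vt)]<0$ for a compact
$K\subseteq\Theta$ containing $\vt_0$. By the SLLN, wp1 we have
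$\sup_{\Theta\setminus K}\ell_n<\ell_n(\vt_0)$ for all large $n$. The maximizers
over $\Theta$ are then those over $K$, and Theorem~\ref{thm:consis} applies
to $K$.
\end{remark}

\section{Asymptotic normality}
\label{sec:norm}

Let $D$ and $D^2=(D_{r,s})$ denote the gradient and the Hessian in $\vt$. The
score of one observation is $S=D\ell_1(\vt_0)$. We also put
\[
U=D\log f(Y\mid\vt_0,X),\qquad a=\E[\delta U\mid X,C],\qquad
\pi=\bar F(C\mid\vt_0,X).
\]

\begin{theorem}
\label{thm:norm}
Assume that
\begin{itemize}
\item[(N1)] $\ell_1$ is wp1 twice continuously differentiable on an open ball
$V\subseteq\Theta$ around $\vt_0$, and
$M=\max_{r,s}\sup_{\vt\in V}|D_{r,s}\ell_1(\vt)|$ is integrable,
\item[(N2)] $\displaystyle\iint\bigg[\int_{[0,c]}D^2f(y\mid\vt_0,x)\,\nu(dy)
-D^2F(c\mid\vt_0,x)\bigg]G(dc\mid x)\,H(dx)=0$,
\item[(N3)] the matrix
$\Sigma=\E[\bar G(Y-\mid X)\,UU^T]+\E[aa^T/\pi]$ exists and is positive definite,
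where $aa^T/\pi$ is read as zero on $\{\pi=0\}$,
\item[(N4)] $\vtn\to\vt_0$ in probability.
\end{itemize}
Then $\E[S]=0$, $\E[SS^T]=\Sigma$, and
\[
\sqrt n(\vtn-\vt_0)=\Sigma^{-1}n^{-1/2}D\ell_n(\vt_0)+o_{\PP}(1)
\ \Rightarrow\ \N_q(0,\Sigma^{-1}).
\]
\end{theorem}

Conditions (N1)--(N4) are conditions (i), (iii), (iv) and (v) in Theorem~5 of
\citet{KD}, with the neighborhood shrunk to a ball. Their condition (ii), namely
$\int\sup_{\vt\in V}|D_rf(y\mid\vt,x)|\,\nu(dy)<\infty$ for all $r$, is not
assumed. The conclusion includes the linear representation in their
Corollary~10. The next lemma is the step that replaces differentiation under the
integral sign.

\begin{lemma}
\label{lem:score}
Under \textup{(N1)}, $S$ is integrable and $\E[S\mid X,C]=0$ wp1.
\end{lemma}

We close with a complement that the two theorems do not depend on. Part (b)
recovers Corollary~8 of \citet{KD}. Part (c) shows that (N2), unlike their
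condition (ii), is necessary for the stated limit.

\begin{corollary}
\label{cor:sharp}
Assume \textup{(N1)} and let $J=-\E[D^2\ell_1(\vt_0)]$.
\begin{itemize}
\item[(a)] $\Sigma$ exists, and $J-\Sigma$ is positive semi-definite.
\item[(b)] If $G(Y-\mid X)<1$ wp1 and $\E[UU^T]$ exists and is positive definite,
then \textup{(N3)} holds.
\item[(c)] Under \textup{(N3)} and \textup{(N4)}, we have
$\sqrt n(\vtn-\vt_0)\Rightarrow\N_q(0,J^{-1}\Sigma J^{-1})$. This limit is
$\N_q(0,\Sigma^{-1})$ if and only if \textup{(N2)} holds.
\end{itemize}
\end{corollary}

\appendix
\section*{Appendix}

\section{Proofs of main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:consis}]
By Fatou's lemma, $F(c\mid\vt,x)$ and $\bar F(c\mid\vt,x)$ are lower
semicontinuous in $\vt$. Their sum is one, so both are continuous. Hence wp1
$\ell_n$ is continuous and attains its maximum.

By (C1) and (C3), Lemma~\ref{lem:lln} applies to $g=\log R$. Since
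$\ell_n(\vtn)-\ell_n(\vt_0)\ge0$, it shows that wp1 every limit point of $(\vtn)$
lies in the set $\{\vt:\E[\log R(\vt)]\ge0\}$. For $\vt$ in this set,
\eqref{eq:one} gives $\E[R(\vt)-1-\log R(\vt)]\le0$. As $r-1-\log r>0$ for
$r\ne1$, we have $R(\vt)=1$ wp1, and so
\[
0=\PP\big(\delta=1,\ R(\vt)\ne1\big)
=\E\Big[\bar G(Y-\mid X)\,I_{\{f(Y\mid\vt,X)\ne f(Y\mid\vt_0,X)\}}\Big].
\]
The last integrand is positive when $(X,Y)\in A_\vt$, so (C2) forces
$\vt=\vt_0$. A sequence in a compact set whose only limit point is $\vt_0$
converges to $\vt_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
We have $S=\delta U+(1-\delta)b$, where $b=D\log\bar F(C\mid\vt_0,X)$ is a
function of $(X,C)$. Since $\E[1-\delta\mid X,C]=\pi$, Lemma~\ref{lem:score}
gives $\E[S]=0$ and $a+\pi b=0$. Therefore
\begin{equation}
\label{eq:cov}
\E[SS^T]=\E[\delta\,UU^T]+\E[\pi\,bb^T]
=\E[\bar G(Y-\mid X)\,UU^T]+\E[aa^T/\pi]=\Sigma .
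\end{equation}
Here the diagonal entries are computed first. Their integrands are non-negative,
and their finiteness justifies the same computation for the other entries.

The matrix $D^2R(\vt_0)=D^2\ell_1(\vt_0)+SS^T$ is thus integrable. It equals
$D^2f/f$ if $\delta=1$ and $-D^2F/\bar F$ if $\delta=0$, evaluated at
$(Z\mid\vt_0,X)$. The denominators again cancel in \eqref{eq:cond}, so its mean
is the integral in (N2). (Where $f$ or $\bar F$ vanishes, it does so for all
$\vt$ and contributes nothing to that integral.) Hence
$\E[D^2\ell_1(\vt_0)]=-\Sigma$.

If $\vtn\in V$, then $D\ell_n(\vtn)=0$, which can be written as
\begin{equation}
\label{eq:lin}
J_n\sqrt n(\vtn-\vt_0)=n^{-1/2}D\ell_n(\vt_0),\qquad
J_n=-\frac1n\int_0^1D^2\ell_n\big(\vt_0+t(\vtn-\vt_0)\big)\,dt .
\end{equation}
By the mean value theorem, the $(r,s)$ entry of $J_n$ is a value of
$-n^{-1}D_{r,s}\ell_n$ at a point between $\vt_0$ and $\vtn$. Put $J_n=0$ if
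$\vtn\notin V$. Lemma~\ref{lem:lln}, applied to $g=\pm D_{r,s}\ell_1$ on $V$,
shows that $J_n\to\Sigma$ wp1 along any subsequence on which $\vtn\to\vt_0$ wp1.
By (N4), every subsequence contains such a subsequence, so $J_n\to\Sigma$ in
probability. With probability tending to one, \eqref{eq:lin} therefore holds and
$J_n$ is invertible, with $J_n^{-1}=\Sigma^{-1}+o_{\PP}(1)$. The CLT gives
$n^{-1/2}D\ell_n(\vt_0)\Rightarrow\N_q(0,\Sigma)$, and Slutsky's lemma finishes
the proof.
\end{proof}

\section{Proofs of lemmas and the corollary}

\begin{proof}[Proof of Lemma~\ref{lem:lln}]
Let $B$ range over the non-empty intersections of $T$ with open balls of rational
center and radius for which $g_B(W)=\sup_{\vt\in B}g(\vt,W)$ has an integrable
positive part. By continuity, the supremum can be taken over a countable set and
is measurable. There are countably many $B$, so wp1 the SLLN holds for all the
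$g_B$ at once. On this event, the upper limit in the lemma is at most
$\E[g_B(W)]$ for every $B\ni\vt^*$, because eventually $\vt_k\in B$. Now let $B$
decrease to $\{\vt^*\}$, with diameters tending to zero. Then
$g_B(W)\downarrow g(\vt^*,W)$ wp1, and monotone convergence gives
$\E[g_B(W)]\downarrow\E[g(\vt^*,W)]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Let $e_r$ be the $r$-th unit vector and $S_r=e_r^TS$. For $\vt_0+te_r\in V$,
Taylor's formula gives
\[
tS_r-\tfrac12t^2M\ \le\ \log R(\vt_0+te_r)\ \le\ R(\vt_0+te_r)-1 .
\]
One positive and one negative value of $t$ place $S_r$ between two integrable
variables. Taking conditional expectations and using \eqref{eq:one}, we get
\[
t\,\E[S_r\mid X,C]\le\tfrac12t^2\,\E[M\mid X,C]\quad\text{wp1}.
\]
Put $t=\pm1/k$, multiply by $k$, and let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
(a) Fix $u\in\R^q$ and let $R_t=R(\vt_0+tu)$. As $t\to0$, the non-negative
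variables $2(R_t-1-\log R_t)/t^2$ tend to $(u^TS)^2$. By \eqref{eq:one} and
Lemma~\ref{lem:score}, their means equal $-2\,\E[\log R_t-tu^TS]/t^2$. These tend
to $u^TJu$ by Taylor's formula and dominated convergence, with a constant
multiple of $M$ as the bound. Fatou's lemma gives $\E[(u^TS)^2]\le u^TJu$. So $S$
is square integrable, \eqref{eq:cov} is valid, and (a) follows.

(b) For $u\ne0$ we have $\PP(u^TU\ne0)>0$, while $\bar G(Y-\mid X)>0$ wp1. Hence
$u^T\Sigma u\ge\E[\bar G(Y-\mid X)(u^TU)^2]>0$.

(c) By (a) and (N3), $J$ is positive definite. Without (N2), the proof of
Theorem~\ref{thm:norm} shows that the integral in (N2) equals $\Sigma-J$ and that
$J_n\to J$ in probability. This gives the stated limit. Finally,
$J^{-1}\Sigma J^{-1}=\Sigma^{-1}$ means that the square of the positive definite
matrix $\Sigma^{1/2}J^{-1}\Sigma^{1/2}$ is the identity. This holds exactly when
that matrix is itself the identity, that is, when $J=\Sigma$.
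\end{proof}

\end{document}
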